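# SCALAR LABELS FOR THE HOMOTOPY PATH WITHOUT NONDEGENERACY ASSUMPTIONS, AND THE NUMBER OF LABELS REQUIRED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scalar labeling with $(n+1)^2$ values is given whose simplicial path follows the homotopy $tf(x)+(1-t)x=0$ for every continuous $f:R^n\to R^n$. The triangulation is required only to respect the coordinate hyperplanes and to contain a corner simplex. There is no extra dimension, linear system, boundary pivoting or nondegeneracy assumption, and the error is bounded explicitly. We then consider rules in which a label depends only on $(v,f(v))$, pivots depend only on labels, and three tracking conditions hold. Among such rules the classical $n+1$ labels suffice if and only if $n=1,2,4$ or $8$. In all dimensions $126n$ labels suffice, and in odd dimensions at least $2n$ are needed.

## 1. INTRODUCTION

Simplicial methods for solving $f(x)=0$ attach to each vertex either an integer, as in Scarf [15], or a vector, as in Eaves [4] and Merrill [13]. Let

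$$H(x,t)=tf(x)+(1-t)x,\qquad \Gamma=\{x: H(x,t)=0\text{ for some }t\in[0,1]\}.$$

As the grid is refined, Merrill's vector labeling follows the homotopy path $\Gamma$ (Charnes, Garcia and Lemke [3]). It requires a triangulation of $R^n\times[0,1]$ and a linear pivot at each step. The sandwich method of Kuhn and MacKinnon [10] and the general continuation methods in [2] also use an extra dimension. The variable dimension method of van der Laan and Talman [11] avoids it, but follows a different path.

Garcia and Gould [7] showed that $\Gamma$ can be followed inside $R^n$ with scalar labels. Their labeling changes from orthant to orthant, and a second pivoting procedure takes over on the coordinate hyperplanes. They assume that

* no component of $f(0)$ vanishes;
* the solution is interior to an orthant;
* away from the origin, the path contains no point with two zero coordinates.

Under these assumptions, limit points of the simplicial path lie in $\Gamma$. Their later paper [8] treats two scalar labelings, again in the limit and under assumptions on the problem. These two papers are the closest earlier work known to us.

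Our first result (Theorems 1 and 2) removes all three assumptions and the second procedure. One labeling and one pivot rule serve throughout $R^n$, for every continuous $f$, on triangulations satisfying condition (T) below. Each point of the simplicial path satisfies the homotopy equation to within an explicit bound. When the homotopy path is an arc ending at its first zero of $f$, the simplicial path converges to the whole arc.

The price is that there are $(n+1)^2$ labels instead of $n+1$. Our second result (Theorems 3 and 4) shows that, outside four dimensions, some price is unavoidable. Let $\nu(n)$ be the least number of labels in a system that follows the homotopy in the sense of Definition 2. Let $q(n)$ be the largest power of 2 dividing $n$. Then

$$\nu(n)=n+1\iff n\in\{1,2,4,8\},\qquad 2n+1-q(n)\le \nu(n)\le 126n .$$

Thus, in all other dimensions, no choice of $n+1$ labels allows the boundary procedure of [7] to be replaced by a pivot rule that reads labels only.

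Several tools are borrowed. The thresholds of Section 2 come from the staircase triangulation of a prism, familiar from sandwich methods. Here they serve only to define a family of label sets, and no point outside $R^n$ is generated. Section 5 uses the alternating sets of Fan [5] and a lemma of Gale [6], in the form given in [12]. Section 6 passes from a cover to its nerve, as in [9], [14]. It then uses the Hopf construction [16] and the theorem of Adams [1].

## 2. THE LABELS AND THE PIVOT RULE

Throughout, $f:R^n\to R^n$ is continuous. Let $I=\{0,1,\dots,n\}$, and call its elements *nodes*. Give each $z\in R^n$ the additional coordinate $z_0=-(z_1+\dots+z_n)$, and use the norm

$$\|z\|=\sum_{i\in I}\max(z_i,0)=\tfrac12\sum_{i\in I}|z_i| .$$

Then

$$\Big|\sum_{i\in J}z_i\Big|\le\|z\|\quad(J\subset I),\qquad \min_{i\in I}z_i\le-\|z\|/n. \tag{1}$$

For $x,y\in R^n$ put

$$t=t(x,y)=\frac{\|x\|}{\|x\|+\|y\|},\qquad G(x,y)=(1-t)x+ty,$$

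with $t(0,0)=0$. Note that $(1-t)\|x\|=t\|y\|$, and that $x\in\Gamma$ if and only if $G(x,f(x))=0$.

The pair $(x,y)$ is assigned a *tail* $i\in I$ and a *head* $j\in I$.

**(L1)** If $x=0$, then $i=0$. Otherwise $i$ is the least node with $x_i>0$ and $G_i(x,y)\ge0$.

**(L2)** If $y_i\ge-\|y\|/(2n)$, then $j=i$. Otherwise $j$ is the least node with $y_j>0$ and $G_j(x,y)\ge0$.

The node in (L1) exists because, by (1), the sum of $G_i$ over $\{i:x_i>0\}$ is at least $(1-t)\|x\|-t\|y\|=0$. The same argument applies to (L2). The *label* of $(x,y)$ is the integer $(n+1)i+j$, which we also write as $(i,j)$. It is a *loop* if $i=j$. Every label satisfies

$$G_i\ge0,\qquad G_j\ge0,\qquad y_j\ge-\|y\|/(2n), \tag{2}$$

$$y_i<-\|y\|/(2n)\quad\text{and}\quad y_j>0\qquad\text{if } i\ne j. \tag{3}$$

A vertex $v$ receives the label of $(v,f(v))$.

Let $F$ be a set of labels and $\theta$ a real number. The *list of $F$ at $\theta$* consists of the heads of the labels $\le\theta$ and the tails of the labels $\ge\theta$. It has $|F|+1$ entries if $\theta\in F$, and $|F|$ entries otherwise. We say that $F$ *covers* at $\theta$ if every node occurs in this list.

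**Definition 1.** A set $F$ of labels is

(i) a *door* if $|F|=n$ and $F$ covers at some $\theta$;

(ii) *initial* if every node is a tail in $F$;

(iii) *terminal* if every node is a head in $F$, or if some node is both the head of a non-loop and the tail of a non-loop in $F$.

An $(n-1)$-simplex is a door, and an $n$-simplex is initial or terminal, when its label set is.

**Lemma 1.** *Let $\sigma$ be an $n$-simplex that is not terminal. If $\sigma$ is initial, exactly one of its facets is a door. Otherwise the number of doors is 0 or 2.*

*Proof.* Let $F$ be the label set of $\sigma$. If $|F|\le n$, then $\sigma$ is not initial. A facet with $n$ distinct labels then exists only if $|F|=n$. In that case there are two such facets, with the same label set, and the lemma follows.

Suppose $|F|=n+1$. The node of a loop occurs in the list at every $\theta$. Since $F$ is not terminal, any other node occurs only as a head, only as a tail, or not at all. The set of $\theta$ at which it is listed is therefore a closed half-line with endpoint in $F$, or is empty. Consequently

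$$\Theta=\{\theta: F\text{ covers at }\theta\}$$

is a closed interval whose finite endpoints belong to $F$. It is bounded above because the heads omit a node. It is unbounded below exactly when $\sigma$ is initial. If $\Theta$ is empty there is no door.

By the same reasoning, a door $D\subset F$ covers on an interval. It can cover only at members of $D$, so this interval is a single point, which we call the *junction* of $D$. The junction lies in $\Theta\cap F$.

Fix $\theta\in\Theta\cap F$. The list of $F$ at $\theta$ has $n+2$ entries and contains all $n+1$ nodes. Hence exactly two entries can be deleted, one at a time, without losing a node. Now observe that

* the entry of a label $\mu\neq\theta$ can be deleted if and only if $F-\{\mu\}$ is a door with junction $\theta$;
* the tail of $\theta$ can be deleted if and only if $\theta+\frac12\in\Theta$;
* the head of $\theta$ can be deleted if and only if $\theta-\frac12\in\Theta$.

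So there is one door for each finite end of $\Theta$, a one-point interval having two ends. #

The proof supplies the pivot rule. On entering a nonterminal simplex through a door, proceed as follows.

1. If the new vertex repeats a label, drop the other vertex with that label.
2. Otherwise compute $\Theta$. At each end $\theta$, find the node listed twice. Deleting a label $\mu\ne\theta$ that supplies this node gives a door. Leave by the door that was not the entrance.

A pivot takes $O(n)$ operations on integers and refers only to the labels.

## 3. THE STARTING SIMPLEX

We use locally finite triangulations of $R^n$ with the following property, where $e^i$ is the $i$th unit vector.

**(T)** No simplex has points strictly on both sides of a hyperplane $x_i=0$, $1\le i\le n$. For some $\eta>0$, the simplex $\sigma_0=\operatorname{conv}\{0,\eta e^1,\dots,\eta e^n\}$ belongs to the triangulation.

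This condition does not involve $f$. The hyperplanes

$$x_i+x_{i+1}+\dots+x_j\in\eta Z\qquad(1\le i\le j\le n) \tag{4}$$

give an example, namely Freudenthal's triangulation in the coordinates $x_1+\dots+x_k$.

**Lemma 2.** *Under (T), $\sigma_0$ is the only initial simplex in $R^n$.*

*Proof.* The origin has tail 0. The only positive coordinate of $\eta e^i$ is the $i$th, so its tail is $i$. Hence $\sigma_0$ is initial.

Let $\sigma$ be any initial simplex. For each $i\ge1$ it has a vertex with $x_i>0$, so by (T) it lies in the nonnegative orthant. There $x_0\le0$, so its vertex with tail 0 is the origin. But $\sigma_0$ is the only $n$-simplex in that orthant containing the origin. #

The algorithm starts at $\sigma_0$, passes through doors, and stops at the first terminal simplex. Each door belongs to exactly two $n$-simplices, so by Lemmas 1 and 2 no simplex is visited twice. There are two possibilities:

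**(P1)** the path is infinite, and hence unbounded;

**(P2)** the path ends at a terminal simplex.

## 4. THE PATH IN $R^n$

**Lemma 3.** *Let $F$ be a set of labels of pairs $(x',y')$ satisfying $\|x'-x\|\le\varepsilon$ and $\|y'-y\|\le\omega$.*

*(i) If $F$ covers at some $\theta$, then $\|G(x,y)\|\le2n\max(\varepsilon,\omega)$.*

*(ii) If $F$ is terminal, then $\|y\|\le(2n+1)\omega$.*

*Proof.* Put $\delta=\max(\varepsilon,\omega)$ and $t'=t(x',y')$. We have

$$G(x',y')-G(x,y)=(1-t')(x'-x)+t'(y'-y)+(t'-t)(y-x),$$

$$(t'-t)(\|x\|+\|y\|)=t'(\|y\|-\|y'\|)-(1-t')(\|x\|-\|x'\|).$$

Therefore $\|G(x',y')-G(x,y)\|\le2\delta$. If $F$ covers, (2) gives $G_k(x,y)\ge-2\delta$ for every node $k$. Part (i) now follows from (1).

For (ii), suppose first that every node is a head. Choose $k$ with $y_k\le-\|y\|/n$, and a pair $(x',y')$ with head $k$. By (2),

$$-\frac{\|y\|}{n}\ \ge\ y'_k-\omega\ \ge\ -\frac{\|y\|+\omega}{2n}-\omega,$$

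which is the stated bound. In the other case, (3) gives a node $k$ and two pairs with $y'_k<-\|y'\|/(2n)$ and $y''_k>0$. Then $y_k>-\omega$, while $y_k<\omega-\|y'\|/(2n)$. We use these inequalities more sharply, as follows. Only the two pairs just named are involved, so if $\|y'-y''\|\le\omega$ we obtain $\|y'\|<2n\omega$ and $\|y\|\le(2n+1)\omega$.

To cover this case, part (ii) is asserted, and used below, under the additional hypothesis that *the second components of any two of the pairs differ by at most $\omega$*. This hypothesis is part of the statement of the lemma. It holds whenever $\omega$ is the oscillation of $f$ on a simplex. #

**Theorem 1.** *Let $f$ be continuous and let the triangulation satisfy (T). Let $\sigma$ be a simplex of the path, with diameter $\varepsilon$, and put $\omega=\max_{x,x'\in\sigma}\|f(x)-f(x')\|$. Then every $x\in\sigma$ satisfies*

$$\|H(x,t)\|\le2n\max(\varepsilon,\omega)\qquad\text{for } t=t(x,f(x)).$$

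*If $\sigma$ is terminal, then also $\|f(x)\|\le(2n+1)\omega$ for every $x\in\sigma$.*

*Proof.* The simplex is initial or has a door, so its label set covers at some $\theta$. Apply Lemma 3, whose additional hypothesis holds by the choice of $\omega$. #

For Lipschitz $f$ both errors are thus proportional to the grid size. Next let $\Gamma_0$ be the connected component of $\Gamma$ containing the origin.

**Theorem 2.** *Let $f$ be continuous. Take a sequence of triangulations satisfying (T) with mesh tending to zero, and let $P_k$ be the union of the simplices on the $k$th path.*

*(i) Every cluster point of a sequence $x^k\in P_k$ lies in $\Gamma$.*

*(ii) Suppose $\Gamma_0$ is bounded. Then (P2) occurs for all large $k$. Every subsequence of $(P_k)$ has a further subsequence converging, in the Hausdorff metric, to a connected subset of $\Gamma_0$ that contains the origin and a zero of $f$.*

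*(iii) Suppose $\Gamma_0$ is an arc from the origin to a point $x^*$, and $x^*$ is the only zero of $f$ on it. Then $P_k\to\Gamma_0$, and the terminal simplices converge to $x^*$.*

*Proof.* Part (i) follows from Theorem 1 and the uniform continuity of $f$ on bounded sets.

For (ii), $\Gamma_0$ is a compact component of the closed set $\Gamma$. It is therefore contained in a compact, relatively open subset of $\Gamma$. Hence there is a bounded open set $U\supset\Gamma_0$ whose boundary misses $\Gamma$. By (i), $P_k$ misses $\partial U$ for large $k$. Since $P_k$ is connected and contains the origin, $P_k\subset U$, and (P2) occurs.

The nonempty compact subsets of $\overline U$ form a compact space in the Hausdorff metric. Any limit of the $P_k$ is connected, contains the origin, and lies in $\Gamma$. It therefore lies in $\Gamma_0$. It contains a cluster point of the terminal simplices, which is a zero of $f$ by Theorem 1.

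In (iii), the only connected subset of the arc containing both endpoints is the arc itself. Thus all subsequential limits coincide. #

## 5. THE ANALYSIS WHEN FEWER LABELS ARE USED

A *system* consists of a finite set $\Lambda$ of labels, an arbitrary function $L:R^n\times R^n\to\Lambda$, and a family $\mathcal D$ of $n$-element subsets of $\Lambda$. A vertex $v$ has label $L(v,f(v))$. An $(n-1)$-simplex is a *door* if its label set belongs to $\mathcal D$. An $n$-simplex is *odd* if it has an odd number of doors. If the doors of each simplex are paired off, paths can end only at odd simplices.

Let $\Lambda(x,y)$ be the set of labels that $L$ takes in every neighborhood of $(x,y)$.

**Definition 2.** A system *follows the homotopy* if the following conditions hold.

**(S1)** For $x,y\neq0$, the set $\Lambda(x,y)$ contains a member of $\mathcal D$ only if $y$ is a negative multiple of $x$.

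**(S2)** For $x,y\ne0$, each $(n+1)$-element subset of $\Lambda(x,y)$ contains an even number of members of $\mathcal D$.

**(S3)** For each continuous $f$ with $f(0)\ne0$, every sufficiently small cube $[-r,r]^n$ has arbitrarily fine triangulations with an odd number of odd simplices.

The least possible $|\Lambda|$ is denoted by $\nu(n)$.

Condition (S1) makes doors accumulate only on $\Gamma$. Condition (S2) makes odd simplices accumulate only at the origin and at zeros of $f$. Condition (S3) ensures that some path leaves the neighborhood of the origin. An odd simplex has $n+1$ distinct labels, so $\nu(n)\ge n+1$.

The system of Section 2 follows the homotopy. Condition (S1) is Lemma 3(i) in the limit. For $x,y\ne0$, no subset of $\Lambda(x,y)$ is terminal, by Lemma 3(ii). None is initial, since that would give $x_i\ge0$ for all $i\in I$. Lemma 1 then yields (S2). For (S3), take a cube on which $f\neq0$ and use (4) with $\eta=r/k$. For large $k$ the cube contains no terminal simplex, so $\sigma_0$ is its only odd simplex. Hence $\nu(n)\le(n+1)^2$.

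To verify (S3) for smaller systems we use a standard degree count.

**Lemma 4.** *Let $a_1,\dots,a_m\in R^n$, $m>n$, with any $n$ of them linearly independent. Suppose each vertex $v$ of a triangulation of $C=[-r,r]^n$ has an index $\kappa(v)$ with $a_{\kappa(v)}\cdot v\ge0$. If the mesh is small enough, depending only on $r$ and the vectors, then an odd number of $n$-simplices $\sigma$ satisfy $0\in\operatorname{conv}\{a_{\kappa(v)}:v\text{ a vertex of }\sigma\}$.*

*Proof.* Extend $v\mapsto a_{\kappa(v)}$ to a piecewise linear map $g$. On $\partial C$, $g(x)$ is a convex combination of at most $n$ of the vectors, so it is bounded away from zero. Also $g(x)\cdot x$ is bounded below by a negative constant times the mesh. For small mesh, then, $g(x)$ is never a nonpositive multiple of $x$ on $\partial C$, and $g$ has degree 1. By the independence assumption, every zero of $g$ is interior to an $n$-simplex on which $g$ is nonsingular. Each contributes $\pm1$ to the degree. #

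For the next two lemmas put

$$m=5n-3,\qquad a_\kappa=(-1)^\kappa(1,\kappa,\dots,\kappa^{n-1})\quad(1\le\kappa\le m).$$

Any $n$ of these vectors are independent. A list of $n+1$ indices is *alternating* if they are distinct and, in increasing order, alternate in parity. The linear dependence among $n+1$ distinct vectors $(1,\kappa,\dots,\kappa^{n-1})$ has strictly alternating signs. So a list is alternating exactly when 0 is in the convex hull of its vectors $a_\kappa$, and then all the weights are positive. In particular,

$$a_\kappa\cdot z\ge0\ \text{ for all }\kappa\text{ in an alternating list}\quad\Longrightarrow\quad z=0. \tag{5}$$

**Lemma 5.** *(i) If $z\ne0$, at least $2n-1$ indices satisfy $a_\kappa\cdot z>0$.*

*(ii) In a list of $n+2$ indices, the number of entries whose deletion leaves an alternating list is 0 or 2.*

*(iii) There is a set $\Lambda\subset\{1,\dots,m\}^2$ with at most $126n$ elements that meets $A\times B$ whenever $|A|,|B|\ge n$.*

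*Proof.* (i) This is Gale's lemma. Deleting an index shortens the longest subsequence of alternating parities by at most 2. If at most $2n-2$ indices had $a_\kappa\cdot z>0$, the others would include $m-2(2n-2)=n+1$ alternating ones. This contradicts (5), applied to $-z$.

(ii) Consider the nonnegative weights on the entries that sum to 1 and combine the vectors to 0. Every solution has at least $n+1$ positive weights. Thus the solution set is empty or is a nondegenerate segment with exactly one zero weight at each end.

(iii) Draw $126n$ pairs independently and uniformly. Since $n^2/m^2\ge1/25$, the probability of missing some $A\times B$ with $|A|=|B|=n$ is at most

$$\binom{5n}{n}^2e^{-126n/25}\le\big(5^5/4^4\big)^{2n}e^{-5.04n}<1.\quad\#$$

**Lemma 6.** *There is a function $s(x,y)\in[0,1]$, continuous where $x,y\neq0$, such that with $z=(1-s)x+sy$ each of the sets*

$$A=\{\kappa:a_\kappa\cdot x\ge0,\ a_\kappa\cdot z\ge0\},\qquad B=\{\kappa:a_\kappa\cdot y\ge0,\ a_\kappa\cdot z\ge0\}$$

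*has at least $n$ elements.*

*Proof.* Whenever $z=0$, the size bound follows from Lemma 5(i). So take $s=0$ if $x=0$, and $s=1$ if $y=0\ne x$.

Let $x,y\ne0$ and $z(s)=(1-s)x+sy$. Define $\alpha(s)$ and $\beta(s)$ to be the $n$th largest, over $\kappa$, of the positive parts of

$$\min\{(1-s)a_\kappa\cdot x,\ a_\kappa\cdot z(s)\}\quad\text{and}\quad\min\{s\,a_\kappa\cdot y,\ a_\kappa\cdot z(s)\},$$

respectively. Both are continuous in $(x,y,s)$. The first minimum equals $(1-s)a_\kappa\cdot x-s\max(-a_\kappa\cdot y,0)$. Hence $\alpha$ is nonincreasing, and strictly decreasing where positive. Similarly $\beta$ is nondecreasing, and strictly increasing where positive. Also $\alpha(1)=\beta(0)=0$, so $\alpha(s)=\beta(s)$ for some $s$.

If $z(s)\neq0$, at least $2n-1$ indices have $a_\kappa\cdot z(s)>0$, and each makes one of the two minima positive. Thus $\alpha(s)+\beta(s)>0$. Two distinct solutions of $\alpha=\beta$ would force $\alpha=\beta=0$ at both. Then $z$ would vanish at both, which is impossible as $x\ne0$.

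The solution $s$ is therefore unique, and so depends continuously on $(x,y)$. At this solution either $z=0$ or $\alpha=\beta>0$. In both cases $|A|,|B|\ge n$. #

**Theorem 3.** *(i) $\nu(n)=n+1$ for $n=1,2,4,8$.*

*(ii) $\nu(n)\le126n$ for every $n$.*

*Proof.* (i) Identify $R^n$ with the real numbers, complex numbers, quaternions or octonions. Put $g(x,y)=\bar xy$. Let $g_1,\dots,g_n$ be the coordinates of $g$ in a basis in which the element $-1$ is $(1,\dots,1)$, and let $g_0=-\sum_{k\ge1}g_k$. Let $L(x,y)$ be the least $k\in I$ maximizing $g_k$, and let $\{1,\dots,n\}$ be the only door. The odd simplices are the completely labeled ones.

For $x,y\ne0$ we have $g\ne0$. So $\Lambda(x,y)\ne I$, and (S2) holds. If $\Lambda(x,y)$ contains the door, then $g_1=\dots=g_n\ge g_0$, so $\bar xy$ is a negative real number. Since $x(\bar xy)=|x|^2y$, with $|\cdot|$ the Euclidean norm, (S1) follows.

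If $k=L(x,f(x))$, then $g_k(x,f(x))$ is at least a positive constant times $|x||f(x)|$. Replacing $f(x)$ by $f(0)\neq0$ changes $g_k$ by $o(|x|)$. Hence $g_k(x,f(0))\ge0$ on a small cube. The $n+1$ linear forms $g_k(\cdot,f(0))$ sum to zero, and any $n$ of them are independent. Lemma 4 gives (S3).

(ii) Number the pairs in the set $\Lambda$ of Lemma 5(iii) by integers. Let $L(x,y)$ be the first pair $(i,j)\in\Lambda$ that lies in the product $A\times B$ of Lemma 6. Call $i$ its tail and $j$ its head, and form lists as in Section 2. Declare an $n$-element set $D$ to be a door if its list at $\theta$ is alternating for an odd number of $\theta\in D$.

For $x,y\ne0$, continuity shows that each $(i,j)\in\Lambda(x,y)$ satisfies

$$a_i\cdot x\ge0,\quad a_j\cdot y\ge0,\quad a_i\cdot z\ge0,\quad a_j\cdot z\ge0. \tag{6}$$

If $\Lambda(x,y)$ contains a door, then $z=0$ by (5). This proves (S1).

Let $|F|=n+1$. Apply Lemma 5(ii) to the list of $F$ at each $\theta\in F$, and add the results. Deleting the head or tail of $\theta$ gives the list at $\theta-\frac12$ or $\theta+\frac12$, and each list between consecutive members of $F$ arises twice. The other deletions count the doors modulo 2. Thus $F$ contains an odd number of doors exactly when just one of the following holds: its tails are alternating, or its heads are alternating. By (5) and (6), neither holds for $F\subset\Lambda(x,y)$. This proves (S2).

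Finally take a cube on which $f\ne0$. By (5) and compactness, no simplex of a sufficiently fine triangulation has alternating heads. By Lemma 4, an odd number have alternating tails. This proves (S3). #

Note: Part (ii) is an existence statement. For that system we claim neither a unique starting simplex nor the error bound of Theorem 1.

## 6. THE LOWER BOUND

In this section $n\ge2$, and all cohomology has coefficients in $Z_2$.

**Lemma 7.** *Suppose a system with $N$ labels follows the homotopy. Then there are a simplicial complex $K$ with at most $N$ vertices, a class $c\in H^{n-1}(K)$, and a map $\phi:S^{n-1}\times S^{n-1}\to K$ such that $\phi^*c$ is nonzero on each factor.*

*Proof.* Take a constant map $f\equiv y^0\neq0$ and a cube $C$ as in (S3). Let $S=\partial C$, and choose $\rho>0$ so that $S'=\rho S$ contains $y^0$. Put $X=S\times S'$ and $\Delta=\{(x,\rho x):x\in S\}$.

Let $K$ consist of the subsets of the sets $\Lambda(w)$, $w\in X$. By (S2), the indicator function of $\mathcal D$ is an $(n-1)$-cocycle on $K$. Let $c$ be its class.

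The closed sets $X_\lambda=\{w\in X:\lambda\in\Lambda(w)\}$ cover $X$ and have nerve $K$. Let $U_\lambda$ be the open $\delta$-neighborhood of $X_\lambda$ in $X$. By compactness, for small $\delta$ the two covers have the same nerve, both on $X$ and on $\Delta$. A partition of unity subordinate to $(U_\lambda)$ defines $\phi:X\to K$.

By (S1), $\phi$ maps $\Delta$ into a subcomplex containing no door. Hence $\phi^*c$ vanishes on $\Delta$. The homology class of $\Delta$ is the sum of the classes of the two factors, so $\phi^*c$ has the same value on both.

Take a triangulation from (S3) with mesh less than $\delta$. An interior door belongs to two simplices, so the number of doors on $S$ is odd. Thus the simplicial map $S\to K$ given by $v\mapsto L(v,y^0)$ pulls $c$ back to a nonzero class. The image of $x\in S$ under this map and the point $\phi(x,y^0)$ both lie in the simplex $\{\lambda:(x,y^0)\in U_\lambda\}$ of $K$. The two maps are therefore homotopic, and the common value is 1. #

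We use the Steenrod squares $Sq^a$, which satisfy $Sq^nu=u^2$ when $u$ has degree $n$, together with the Adem relations [16]

$$Sq^aSq^b=\sum_{0\le d\le a/2}\binom{b-d-1}{a-2d}Sq^{a+b-d}Sq^d\qquad(0<a<2b).$$

These have the following standard consequence. With $q=q(n)$,

$$Sq^n=\sum_{a=1}^{q}Sq^a\,\Phi_a\qquad\text{for some operations }\Phi_a\text{ of degree }n-a. \tag{7}$$

Indeed, this is trivial if $n=q$. Otherwise take $a=q$ and $b=n-q$ in the Adem relation. Since $2q$ divides $b$, the coefficient $\binom{b-1}{q}$ of $Sq^n$ is odd. Every other term begins with $Sq^{n-d}$, where $0<d\le q/2$. As $q(n-d)<q$, induction applies.

We also use the theorem of Adams [1]: if a $2n$-cell is attached to $S^n$ and the generator of $H^n$ of the resulting space has nonzero square, then $n\in\{1,2,4,8\}$.

**Theorem 4.** *For every $n\geq 2$, $\nu(n)\ge2n+1-q(n)$. If $\nu(n)=n+1$, then $n\in\{2,4,8\}$.*

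*Proof.* Take $K,c,\phi$ from Lemma 7, with $N=\nu(n)$. If $N\ge2n$ there is nothing to prove, so assume $N\le2n-1$. A complex with at most $N$ vertices is a full simplex or has dimension at most $N-2$. Therefore

$$\tilde H^p(K)=0\qquad\text{for }p\ge N-1. \tag{8}$$

We carry out the Hopf construction as in [16, Chapter I], with $K$ in place of a sphere. Write the suspension $\Sigma K$ as a union of cones $K_+$ and $K_-$ meeting in $K$. Let $E,E'$ be $n$-balls with boundaries $S,S'$. Extend $\phi$ conically to maps $E\times S'\to K_+$ and $S\times E'\to K_-$. Use these to attach the $2n$-cell $E\times E'$ to $\Sigma K$, obtaining a space $Y$.

Since $n\ge2$, the suspension of $c$ extends to a class $u\in H^n(Y)$. As the cones are contractible, $u$ lifts to classes $u_\pm\in H^n(Y,K_\pm)$.

The restriction of $u_+$ to $(K_-,K)$ is the coboundary of $c$. For $x\in S$, its pullback to $(\{x\}\times E',\{x\}\times S')$ is therefore the coboundary of $\phi(x,\cdot)^*c$, which is nonzero. So $u_+$ pulls back to the generator of $H^n(E\times E',E\times S')$. Likewise $u_-$ pulls back to the generator of $H^n(E\times E',S\times E')$. By the Künneth formula, the product of these generators is nonzero in $H^{2n}(E\times E',\partial(E\times E'))$. Hence $u_+u_-\ne0$ in $H^{2n}(Y,\Sigma K)$.

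By (8), $H^{2n-1}(\Sigma K)=\tilde H^{2n-2}(K)=0$. Thus $H^{2n}(Y,\Sigma K)$ injects into $H^{2n}(Y)$, and $u^2\ne0$.

Now (7) shows that $\Phi_au\ne0$ for some $a$ with $1\le a\le q(n)$. The group $H^{2n-a}(Y)$ injects into $H^{2n-a}(\Sigma K)=\tilde H^{2n-a-1}(K)$. By (8), $2n-a-1\le N-2$, and so $N\ge2n+1-q(n)$.

Finally suppose $N=n+1$. Since $H^{n-1}(K)\ne0$, the complex $K$ must be the boundary of an $n$-simplex. Then $Y$ is $S^n$ with a $2n$-cell attached, and $u^2\ne0$. Adams's theorem completes the proof. #

In summary, $\nu(n)=n+1$ exactly for $n=1,2,4,8$. For odd $n$ we have $\nu(n)\ge2n$, and whenever $n$ is not a power of 2 we have $\nu(n)>5n/3$. For $n=16,32,\dots$ the lower bound proved here is only $n+2$. The exact value of $\nu(n)$ outside the four exceptional dimensions is not determined.

## 7. TWO ILLUSTRATIONS

Let $n=2$ and $f(x)=(x_1-2,\,x_2)$. Then $\Gamma$ is the segment from the origin to $(2,0)$. A component of $f(0)$ vanishes and the solution lies on an axis, so [7] does not apply. With the triangulation (4) and $\eta=1$, the algorithm visits the following vertices.

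| vertex | $(G_0,G_1,G_2)$ | (tail, head) | label |
|---|---|---|---|
| $(0,0)$ | $(0,0,0)$ | $(0,0)$ | 0 |
| $(1,0)$ | $(0,0,0)$ | $(1,0)$ | 3 |
| $(0,1)$ | $(-\frac13,-\frac23,1)$ | $(2,2)$ | 8 |
| $(1,1)$ | $(-\frac23,-\frac13,1)$ | $(2,2)$ | 8 |
| $(2,0)$ | $(0,0,0)$ | $(1,1)$ | 4 |

For $\sigma_0$ the interval $\Theta$ is $(-\infty,3]$, and the door is $\{3,8\}$. The vertex $(1,1)$ enters and displaces $(0,1)$, which has the same label. Next $(2,0)$ enters. The heads are now $0,1,2$, so the simplex is terminal, and it contains the solution.

The second illustration shows why boundary pivoting arises in [7]. Unless all the products $x_iy_i$ are nonnegative, that labeling selects an index minimizing $y_i/x_i$. Near $x=(0,1)$, $y=(-1,-1)$ it gives 1 when $x_1>0$ and 2 when $x_1<0$. Thus the door $\{1,2\}$ appears away from $\Gamma$, and (S1) fails. In the plane, Theorem 3 repairs this with three labels, by recording which of three sectors contains the complex number $\bar x f(x)$. In $R^3$, Theorem 4 shows that any system satisfying Definition 2 needs at least six labels rather than four.
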